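# Self-Certifying Conformal Prediction: Sharp Thresholds for Coverage at Every Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage conditional on a calibrated prediction has been proposed as a substitute for coverage conditional on the context, provided that the model is accurate and the mean determines the spread of the outcome. We determine how accurate the model must be, and how much calibration data is needed, to guarantee coverage at every context. We assume that the outcome increases stochastically in an unknown linear score of $d$ features. Our intervals have finite-sample coverage at every context, with no further condition on the features, link, noise or model. For Gaussian features and a model with error $d^{-p}$, they converge to the oracle interval from $d^a$ observations whenever $a>\min\{3/2,\max\{5/4,2-2p\}\}$. Below this exponent, every valid interval is unbounded with probability at least $1-\alpha-o(1)$, even in Gaussian linear regression. For polynomial-time methods, the sharp exponent is $2$ if $p<1/2$ and $3/2$ if $p>1/2$, under a standard lattice assumption.

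## 1 Introduction

A prediction interval used in a clinical decision should be reliable for the patient at hand. Conformal prediction (CP) guarantees coverage only on average over contexts, and informative coverage at every context is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Much recent work therefore pursues weaker guarantees.

Van der Laan and Alaa (2024) proposed one such guarantee. Their self-calibrating CP calibrates a black-box model and covers the outcome conditionally on the calibrated prediction. They argue that this is a good proxy for context-conditional validity when the mean determines the spread of the outcome and the model is accurate enough. This leaves open how accurate is enough, and whether calibration data can turn the proxy into a guarantee.

We answer both questions for outcomes that increase stochastically in an unknown linear score. Our method uses the residuals of a calibrated model to certify that one context ranks above another, and builds conformal intervals from the certified comparisons. Matching lower bounds give the calibration sizes below, up to factors $d^{o(1)}$, for a valid interval to approach the oracle when the model has error $d^{-p}$.

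| Coverage conditional on | $0<p\le\frac14$ | $\frac14\le p\le\frac38$ | $\frac38\le p<\frac12$ | $p>\frac12$ |
|---|---|---|---|---|
| the calibrated prediction | $1$ | $1$ | $1$ | $1$ |
| the context | $d^{3/2}$ | $d^{2-2p}$ | $d^{5/4}$ | $d^{5/4}$ |
| the context, in polynomial time | $d^2$ | $d^2$ | $d^2$ | $d^{3/2}$ |

The two notions of validity thus remain far apart even when the black box is exactly right, and part of the gap is computational.

## 2 Problem setup

### 2.1 Notation

We observe i.i.d. calibration pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, with $d\ge2$, and fix $\alpha\in(0,1)$. The context $X$ may be any fixed representation, such as the last layer of a network. The black box is a linear score $f(x)=\hat\beta^\top x$, fitted on independent data. A *procedure* maps $f$, the calibration data and a context $x$ to an interval $\widehat C(x)$, possibly at random.

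### 2.2 Conditional validity when the mean determines the outcome law

A *monotone index model* consists of an arbitrary law of $X$, a vector $\beta\neq0$ and distributions $(Q_t)_{t\in\mathbb R}$ such that
$$Y\mid X=x\ \sim\ Q_{\beta^\top x},\qquad t\mapsto Q_t((y,\infty))\ \text{is nondecreasing for every }y.$$
Stochastically ordered laws with the same finite mean coincide. Hence the conditional mean, when finite, determines the conditional law. Canonical generalized linear models, proportional hazards models and transformation models are examples.

We write $T=\beta^\top X$, and $q(\cdot,t)$ for the quantile function of $Q_t$. To avoid moment conditions we set $Z=1/(1+e^{-Y})$. The function $m(t)=\mathbb E[Z\mid T=t]$ is nondecreasing with values in $[0,1]$.

### 2.3 A certification objective

We seek a procedure with two properties.

> **(i) Context-conditional validity.** $\mathbb P(Y\in\widehat C(x)\mid X=x)\ge1-\alpha$ for every monotone index model, every $f$ and every $x$.
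>
> **(ii) Oracle efficiency.** On regular problems, defined in Section 4, the endpoints of $\widehat C(X)$ differ by $o_P(1)$ from those of $[q(\alpha/2,T),\,q(1-\alpha/2,T)]$.

Probabilities include the calibration data. Requiring (i) only for almost every $x$ is equivalent, since an arbitrarily small atom can be placed at $x$.

## 3 Self-Certifying Conformal Prediction

### 3.1 Preliminaries on certified comparisons

If $\beta^\top(X_i-x)\ge0$, then $Y_i$ stochastically dominates the outcome at $x$, so it is safe to use for an upper prediction bound. A *certifier* takes a vector $u$ and either certifies it or abstains. It is *sound* if, in every monotone index model, each fixed $u$ with $\beta^\top u<0$ is certified with probability at most $n^{-2}$.

We split the data into six equal folds. In this section and in the proofs of Theorems 4.1 and 4.2, $n$ is the fold size. Fold 1 whitens the features by their empirical second moment matrix. Fold 2 may be used to *refit*, replacing $\hat\beta$ by $\sum_iX_iZ_i$. We then rescale so that $\|\hat\beta\|=\|\beta\|=1$, and write $b_\perp=b-(\hat\beta^\top b)\hat\beta$. A certifier abstains whenever a quantity it needs is undefined.

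### 3.2 Auditing a calibrated model

Let $K$ be a multiple of 8. Cut $[-2,2]$ into $K$ equal intervals with midpoints $z_1<\dots<z_K$. A context lies in bin $j$ if $f(x)$ is in the $j$th interval and $\|x\|\le R:=2\sqrt d$. Histogram calibration on fold 3 gives the mean $\hat m_j$ of $Z$ in bin $j$.

Let $\hat G$ and $\hat G'$ be the averages of $X(Z-\hat m_{\mathrm{bin}(X)})$ over folds 4 and 5, with unbinned points contributing zero. Let $S\sqrt n$ be the larger operator norm of the two design matrices.

The remaining notation refers to fold 4. Its design matrix is $\mathbf X$, its predictions are $F_i=f(X_i)$, and its smallest bin has $n_{\min}$ points. Empirical moments in bin $j$ are written $\mathbb E_j,\operatorname{Var}_j,\operatorname{Cov}_j$. For $y\in\mathbb R^n$, the vector $\tilde y$ is $y$ centered within each bin and set to zero outside the bins. Define $\ell=6\log n$, $\gamma=2S\sqrt{\ell/n}+10R\ell/n$ and
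$$\eta_0=\frac{|\langle\tilde F,Z\rangle|+2\sqrt{n\ell}/K}{Kn_{\min}},$$
$$\eta_1=\frac{n}{Kn_{\min}}\Big\{\big(\langle\hat G,\hat G'\rangle+\gamma\|\hat G\|\big)_+^{1/2}+3\gamma+S\max_j|\hat m_j-\mathbb E_jZ|\Big\}.$$

Given $u$, put $A_i=\Omega(F_i)\,u_\perp^\top X_i$, where $\Omega(t)=(1-t^2)_+^2$. Consider a unit vector $b$ and a nondecreasing $h:\mathbb R\to[0,1]$, and set $\mu_i=h(b^\top X_i)$. We call $(b,h)$ *plausible* if
$$\max_j|\mathbb E_j(\mu-Z)|\le\sqrt{\ell/n_{\min}},\tag{1}$$
$$K^{-1}\textstyle\sum_j\operatorname{Cov}_j(b^\top X,\mu)\le\eta_0+\eta_1\|b_\perp\|,\tag{2}$$
$$|\langle\tilde A,\mu-Z\rangle|\le\sqrt\ell\,\|\tilde A\|.\tag{3}$$
The **exhaustive certifier** certifies $u$ if no plausible pair has $b^\top u<0$.

Calibration is what makes (2) informative. If the bin means increase steadily, so must the link. Variation of the true index within the bins then produces positive within-bin covariance, which the residuals reveal.

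### 3.3 Conformalizing the audit

**Algorithm 1.** Set $k=\lceil\sqrt n\rceil$ and $k'=\lceil(k+1)(1-\alpha/2+1/n)\rceil$. Given $x$, use fold 6 as follows.

1. Among points for which $X_i-x$ is certified, take the $k$ with the smallest predictions. The upper endpoint is their $k'$th smallest outcome.
2. Among points for which $x-X_i$ is certified, take the $k$ with the largest predictions. The lower endpoint is their $k'$th largest outcome.

Ties in predictions are broken by index. An endpoint is infinite if fewer than $k$ points qualify or if $k'>k$.

### 3.4 Computational considerations

The exhaustive certifier decides a semialgebraic condition over all directions $b$. It has a polynomial-time relaxation. Let
$$\hat\lambda=K\min_j\big(\mathbb E_{j+1}Z-\mathbb E_jZ-2\sqrt{\ell/n_{\min}}\big),$$
and let $\hat s$ be the smallest eigenvalue, over all bins, of $\operatorname{Cov}_j(X)$ restricted to $\hat\beta^\perp$. If $\hat\lambda>0$, let $\hat r$ be the largest $r\in[0,1]$ satisfying the quadratic inequality
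$$\frac{\hat s r^2}{2}-\frac4{K^2}\le128\left\{\frac{(4+2Rr)(\eta_0+\eta_1r)}{\hat\lambda}+\frac{(4+2Rr)^2}{K^2}\right\}.\tag{4}$$
The **spectral certifier** certifies $u$ if $\hat\lambda>0$, $\hat r\le1/(2R)$ and $\hat\beta^\top u\ge2\hat r\|u\|$.

## 4 Theoretical guarantees

Validity needs nothing beyond the monotone index model.

**Theorem 4.1 (Coverage at every context).** *For all $n,d,K$, with or without refitting, both certifiers are sound. With any sound certifier built from folds 1–5, Algorithm 1 satisfies (i).*

For efficiency, let $d\to\infty$ and $n\asymp d^a$ with $a>0$, and fix $p\in(0,\infty]$. A sequence of monotone index models and black boxes is *regular* if the following conditions hold uniformly in $d$.

**C1)** *Gaussian features:* $X\sim N(0,\Sigma)$ for an unknown nonsingular $\Sigma$, and $\operatorname{Var}T=1$.

**C2)** *Regular outcomes:* $m$ is Lipschitz, with slope bounded away from zero on $[-3,3]$. The functions $q$ are equicontinuous on compact subsets of $(0,1)\times\mathbb R$.

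**C3)** *Model accuracy:* $\mathbb E\{f(X)-T\}^2\le d^{-2p}$.

Define
$$a_{\rm stat}(p)=\min\{\tfrac32,\max\{\tfrac54,2-2p\}\},\qquad a_{\rm poly}(p)=\begin{cases}2,&p<1/2,\\ 3/2,&p>1/2.\end{cases}$$

**Theorem 4.2 (Oracle efficiency).** *Algorithm 1 satisfies (ii) along every regular sequence in each of the following cases.*

*(a) $a>a_{\rm stat}(p)$, using the exhaustive certifier with $K\asymp e^{\sqrt{\log d}}\max\{d/\sqrt n,d^{1/4}\}$, and refitting exactly when $a>3/2$.*

*(b) $a>a_{\rm poly}(p)$, using the spectral certifier with $K\asymp e^{\sqrt{\log d}}\sqrt d$, and refitting exactly when $a>2$.*

Neither method needs to know $p$. The next theorem shows that the first exponent cannot be lowered.

**Theorem 4.3 (Statistical threshold).** *Let $a<a_{\rm stat}(p)$.*

*(a) For every procedure satisfying (i), there is a regular sequence with $X\sim N(0,I_d)$ and $Y=\theta^\top X+N(0,1)$ along which*
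$$\liminf_{d\to\infty}\ \mathbb P(\widehat C(X)\text{ is unbounded})\ge1-\alpha.$$
*If $a<5/4$, we may take $f$ to be the true regression function.*

*(b) For every procedure satisfying (ii), there are monotone index models, black boxes and contexts at which its coverage tends to zero.*

The alternatives behind this theorem have homoscedastic Gaussian noise and a feature density within a factor $1\pm o(1)$ of the standard Gaussian. In (b), the link has slope in $[1/2,3/2]$.

The second lower bound assumes hardness of continuous learning with errors.

**C4)** Let $w$ be a hidden uniform unit vector in $\mathbb R^k$, let $C>0$ be any constant, and consider polynomially many samples
$$\big(W,\ \sqrt{8\pi k}\,w^\top W+N(0,k^{-2C})\bmod 2\pi\big),\qquad W\sim N(0,I_k).$$
Every randomized polynomial-time test has advantage $o(1)$ in distinguishing these from samples whose second coordinate is independent and uniform.

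Bruna et al. (2021) show that an efficient solution of this testing problem gives a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As usual for this problem, we suppress the rounding of real numbers to polynomially many bits.

**Theorem 4.4 (Computational threshold).** *Under C4, both conclusions of Theorem 4.3 hold for polynomial-time procedures whenever $a<a_{\rm poly}(p)$. In (a), we may take $f$ to be the true regression function if $a<3/2$.*

The exponents have a common explanation. The smallest model error that the data can certify is about
$$r_*=\min\big\{\sqrt{d/n},\ \max\{d^{-p},\,d^{1/4}/\sqrt n\}\big\}.$$
An oscillation of the link at scale $r_*$ can resonate with an oscillation of the feature density and imitate a linear effect. Effects below $r_*\sqrt{d/n}$ can be hidden from every test, and effects below $r_*$ from every efficient test. A typical context has norm $\sqrt d$, so the thresholds occur where these sizes reach $d^{-1/2}$.

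**Limitations.** Validity holds for all feature distributions, but we prove efficiency only for Gaussian ones. We do not resolve the boundary exponents, or the polynomial-time threshold at $p=1/2$. The constants are not tuned for practical use.

### 4.1 Related work

Henzi et al. (2023) introduced the distributional index model and proved that its conditional laws can be estimated consistently. Gibbs et al. (2025) give exact coverage over finite-dimensional classes of covariate shifts. Conrad et al. (2026) bound conditional coverage errors under Hölder smoothness. For the index itself, Balabdaoui et al. (2019) develop score estimators in fixed dimension, and Eftekhari et al. (2021) give high-dimensional inference under symmetric designs. These results do not provide (i) or determine its cost. Hore et al. (2025) obtain finite-sample conditional independence tests from stochastic monotonicity in a known order. Here the order must be learned and certified.

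Our audit draws on the use of calibration and residual correlations to learn index models (Kalai and Sastry, 2009; Gollakota et al., 2023), and on testable learning (Rubinfeld and Vasilyan, 2023). The radius $d^{1/4}/\sqrt n$ is familiar from honest confidence balls (Li, 1989).

Paired perturbations of a regression function and a design appear in Robins et al. (2009). Song et al. (2021) use continuous learning with errors to show that periodic neurons are hard to learn. In our hard instances the black box is already consistent, and the difficulty lies in certifying it. Our reduction uses a Gaussian decomposition from Brakerski and Döttling (2020) and the sign-flip representation of Azzalini and Capitanio (2003).

## 5 Extensions

**Retaining self-calibration.** Bin the original predictions on fold 6 with width $n^{-1/2}$. Let $V$ be the mean outcome in the test point's bin, including its unseen outcome. Let $\widehat C_0$ be the equal-tailed conformal interval from the other outcomes in that bin. This is a histogram version of self-calibrating CP.

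Given the bin's multiset of outcomes, the test outcome is a uniform draw from it. Hence $\mathbb E[Y\mid V]=V$ and $\mathbb P(Y\in\widehat C_0\mid V)\ge1-\alpha$ for every distribution with integrable $Y$. The quantile sandwich at the end of Appendix A.3 shows that $\widehat C_0$ satisfies (ii) for every $a>0$, which gives the first row of the table. The convex hull of $\widehat C_0$ and $\widehat C$ keeps these distribution-free guarantees as well as Theorems 4.1 and 4.2.

**Known features.** Suppose validity is required only when $X\sim N(0,I_d)$. Skip whitening and certify $u$ if $\sum_i(u^\top X_i)Z_i>C\|u\|\sqrt{n\log n}$, for a large absolute constant $C$. The summands are sub-Gaussian with mean $\mathbb E[Tm(T)]\,\beta^\top u$, and $\mathbb E[Tm(T)]\ge0$. This certifier is therefore sound, and it yields (ii) for every $a>1$. The larger exponents come from uncertainty about the feature distribution.

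## A Proofs

### A.1 Calibration constrains the index

**Lemma 1.** *Let numbers $T_i$ be divided among $K$ nonempty bins, and let $\mu_i=h(T_i)$ with $h$ nondecreasing. Suppose that $\nu_j=\mathbb E_j\mu$ satisfies $\nu_{j+1}-\nu_j\ge\lambda/K>0$. Put $\mathcal E=K^{-1}\sum_j\operatorname{Cov}_j(T,\mu)$. If $T'$ is $T$ clipped to an interval of length $\Lambda>0$, then at least $K/8$ bins satisfy*
$$\operatorname{Var}_j(T')\le128\,(\Lambda\mathcal E/\lambda+\Lambda^2/K^2).$$

*Proof.* Let $t_j=\min\{T_i:\mu_i\ge\nu_j\}$, with the minimum taken over all binned points. These numbers are nondecreasing, and $\mu_i\ge\nu_j$ exactly when $T_i\ge t_j$. Thus
$$\operatorname{Cov}_j(T,\mu)=\mathbb E_j\big[|T-t_j|\,|\mu-\nu_j|\big]\ge0.\tag{5}$$

Let $t_j'$ be the clipped value of $t_j$. Call $j\in(K/4,3K/4]$ *steep* if $t'_{j+s}-t'_j$ or $t'_j-t'_{j-s}$ exceeds $8\Lambda s/K$ for some $1\le s\le K/4$. Working from the left, cover the indices that are steep to the right by disjoint blocks $[j,j+s)$. The corresponding increments sum to at most $\Lambda$, so these blocks contain at most $K/8$ indices. The same holds on the other side. At least $K/4$ central indices are therefore not steep. By Markov's inequality, at least $K/8$ of them have $\operatorname{Cov}_j(T,\mu)\le8\mathcal E$.

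Take a point $i$ in such a bin. Put $y_i=|T_i'-t_j'|$ and $s=\lceil Ky_i/(8\Lambda)\rceil-1\le K/8$. If $s\ge1$, then $T_i>t_{j+s}$ or $T_i<t_{j-s}$. In every case,
$$|\mu_i-\nu_j|\ge\lambda\{y_i/(8\Lambda)-1/K\}.$$
Since $|T_i-t_j|\ge y_i$, equation (5) gives
$$8\mathcal E\ge\lambda\,\mathbb E_j\Big[\frac{y^2}{8\Lambda}-\frac yK\Big]\ge\lambda\Big(\frac{\mathbb E_jy^2}{16\Lambda}-\frac{4\Lambda}{K^2}\Big).$$
Finally, $\operatorname{Var}_j(T')\le\mathbb E_jy^2$. ∎

### A.2 Proof of Theorem 4.1

**The truth is plausible.** Condition on folds 1–3. We may assume $n\ge K\ge8$, since otherwise a bin is empty. Let $G=\mathbb E\hat G$ and $\mu_i=m(T_i)$.

We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). For i.i.d. variables in $[-R,R]$ with unbiased sample variance $V_n$, the error of the sample mean exceeds
$$\sqrt{2V_n\ell/n}+14R\ell/\{3(n-1)\}$$
with probability at most $4e^{-\ell}$. Unit projections of our residual vectors have $V_n\le2S^2$. Apply this three times, the last conditionally on fold 4, to get
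$$|\langle G,\hat G-G\rangle|\le\gamma\|G\|,\quad|\langle\beta_\perp,\hat G-G\rangle|\le\gamma\|\beta_\perp\|,\quad|\langle\hat G,\hat G'-G\rangle|\le\gamma\|\hat G\|.\tag{6}$$
It follows that $\|G\|^2\le\langle\hat G,\hat G'\rangle+\gamma\|\hat G\|+\gamma\|G\|$, and hence
$$\beta_\perp^\top\hat G\le\|\beta_\perp\|\big\{(\langle\hat G,\hat G'\rangle+\gamma\|\hat G\|)_+^{1/2}+2\gamma\big\}.$$

For any vector $y$ determined by the design, Hoeffding's inequality gives $|\langle y,Z-\mu\rangle|\le\sqrt\ell\|y\|$ except with probability $2e^{-2\ell}$. Apply it to the bin indicators, to $\tilde A$ and to $\tilde T$. This proves (1) and (3). Since $\|\tilde T\|\le\sqrt n(2/K+S\|\beta_\perp\|)$, it also gives
$$\langle\tilde T,\mu\rangle\le|\langle\tilde F,Z\rangle|+n\beta_\perp^\top\hat G+nS\|\beta_\perp\|\max_j|\hat m_j-\mathbb E_jZ|+\sqrt{n\ell}\,(2/K+S\|\beta_\perp\|).$$
By (5), the left side is at least $n_{\min}\sum_j\operatorname{Cov}_j(T,\mu)$, so (2) holds. The total failure probability is at most $12n^{-6}+2(K+2)n^{-12}\le n^{-2}$. Thus the exhaustive certifier is sound.

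**The spectral certifier.** Suppose that the truth is plausible and that $u$ is certified. By (1), Lemma 1 applies with $\lambda=\hat\lambda$. Put $r=\|\beta_\perp\|$. The binned values of $T$ lie in an interval of length $4+2Rr$, and every bin has $\operatorname{Var}_j(T)\ge\hat sr^2/2-4/K^2$. So $r$ satisfies (4), and $r\le\hat r\le1/(2R)$.

Since $\mathbb E_K\mu>\mathbb E_1\mu$, some point $i$ in the last bin and $i'$ in the first have $T_i>T_{i'}$. As $F_i-F_{i'}\ge3$ and $2Rr\le1$, this forces $\hat\beta^\top\beta>-1/3$. Also $|\hat\beta^\top\beta|=\sqrt{1-r^2}\ge1/2$, so $\hat\beta^\top\beta\ge1/2$. Consequently $\beta^\top u\ge\frac12\hat\beta^\top u-\hat r\|u\|\ge0$.

**Coverage.** Fix $x$ and put $t=\beta^\top x$. We may assume $k'\le k$. Fold 6 is independent of the certifier, so with probability at least $1-1/n$ every point used for the upper endpoint has $T_i\ge t$.

Condition on folds 1–5 and the contexts of fold 6. Write $Y_i=q(U_i,T_i)$ with independent uniform $U_i$. On the preceding event, $Y_i\ge q(U_i,t)$ for the selected points. These lower bounds are i.i.d. copies of the test outcome. That outcome therefore exceeds the endpoint with probability at most $(k+1-k')/(k+1)\le\alpha/2-1/n$. The lower endpoint is symmetric, and the errors sum to at most $\alpha$. ∎

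### A.3 Proof of Theorem 4.2

Here $c,C$ denote positive constants, and $\lesssim$ hides constants and powers of $\log d$. Random bounds hold with probability tending to one, uniformly in the fixed unit vector $u$. Put $\rho=\{(d+\sqrt n)/n\}^{1/2}$.

For a direction $b$, sort all $n$ points by $b^\top X_i$, breaking ties by index. Cut them into consecutive blocks of size $\lceil\sqrt n\rceil$, the last possibly smaller. Let $\Pi_b$ average within these blocks.

**Lemma 2.** *If the $X_i$ are standard Gaussian and $a>1$, then $\|\Pi_b\mathbf Xy\|\lesssim\rho\sqrt n$ simultaneously for all orthogonal unit vectors $b,y$.*

*Proof.* Take an $n^{-6}$-net of the sphere with at most $(3n^6)^d$ points. For a net point $b'$, the projection $\Pi_{b'}$ has rank at most $\lceil\sqrt n\rceil$ and is independent of $\mathbf X(I-b'b'^\top)$. An $s\times s'$ standard Gaussian matrix has norm at most $\sqrt s+\sqrt{s'}+t$ except with probability $e^{-t^2/2}$. A union bound proves the claim on the net. It also shows that every submatrix of $\mathbf X$ with at most $12d$ rows has norm $\lesssim\sqrt d$.

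Call two points *neighbors* if their projections on $b'$ differ by at most $2n^{-5}$. Given the earlier points, point $i$ has an earlier neighbor with probability at most $2n^{-4}$. So $4d$ or more points have earlier neighbors with probability at most $(2n^{-3})^{4d}$, which survives the union bound. Points without earlier neighbors are pairwise non-neighbors, and any point neighbors at most two of them. The set $J$ of points having a neighbor thus has size at most $12d$.

Now let $\|b-b'\|\le n^{-6}$. Since $\max_i\|X_i\|\le n$, points outside $J$ have the same rank under $b$ and $b'$. Hence
$$\|\Pi_b\mathbf Xy\|\le\|\Pi_{b'}\mathbf Xy\|+2\|\mathbf X_Jy\|.$$
The claim follows because $|y^\top b'|\le n^{-6}$. ∎

We will show that each certifier has the following power.

> **(P)** For each $\epsilon>0$, it certifies with probability tending to one, uniformly over unit $u$ with $\beta^\top u\ge\epsilon/\sqrt d$.

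**The audit statistics.** After whitening, the covariance, still denoted $\Sigma$, satisfies $\|\Sigma-I\|\lesssim\sqrt{d/n}$. Stein's identity gives $\mathbb E[XZ]=\mathbb E[m'(T)]\Sigma\beta$, so refitting has error $\lesssim\sqrt{d/n}$. Without refitting, the error is $O(d^{-p})$. In both cases of the theorem, the choice of $K$ ensures
$$\|\hat\beta-\beta\|+d^{1/4}n^{-1/2}+n^{-1/3}\le d^{-c}/K.\tag{7}$$
Condition on folds 1 and 2 and on these bounds.

Then $S\le2$, no point has norm above $R$, and every bin has $\asymp n/K$ points. Moreover, $\max_i|T_i-F_i|=o(1/K)$ and $\sqrt{\ell/n_{\min}}=o(1/K)$. By Hoeffding's inequality, $\mathbb E_jZ$ and $\hat m_j$ are within $o(1/K)$ of the population mean of $m(F)$ in the $j$th interval. By C2, $\hat\lambda\ge c$, and the bin means $\nu_j=\mathbb E_j\mu$ of every plausible pair satisfy
$$c/K\le\nu_{j+1}-\nu_j\le C/K,\qquad|\nu_j-m(z_j)|\le C/K.\tag{8}$$
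Both $F$ and $m(T)$ vary by $O(1/K)$ within a bin, so Hoeffding's inequality gives $\eta_0\lesssim K^{-2}$. Cauchy–Schwarz gives $\|G\|\le C/K$. Also $\|\hat G-G\|\lesssim\sqrt{d/n}$ and $\gamma\lesssim n^{-1/2}$. Now (6) and (7) give $\eta_1\lesssim1/K$.

**Power of the spectral certifier.** In case (b), $n/K\ge d^{1+c}$. Given the predictions, the components of the binned contexts in $\hat\beta^\perp$ are independent Gaussians with covariance $I+o(1)$ and means of norm $o(1)$. The usual bound on the smallest singular value of a Gaussian matrix gives $\hat s\ge1/2$. Thus (4) implies
$$\hat r^2\lesssim K^{-2}+\hat r/K+(R/K)\hat r^2.$$
Since $R/K$ decays faster than any power of $\log d$, we get $\hat r\lesssim1/K$, which is $o(d^{-1/2})$. Together with (7), this proves (P).

**Power of the exhaustive certifier.** Let $(b,h)$ be any plausible pair. In the next three steps, $T=b^\top X$ and $\mu=h(T)$. All bounds are simultaneous over plausible pairs.

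*Step 1: the direction is close.* For a unit $y\perp\hat\beta$, consider the Wasserstein-1 distance between $N(0,1)$ and the empirical law of $y^\top X_i$ in a bin. Multiply by the bin size and sum over bins. Given the predictions, this sum has mean $o(n)$ and is $\sqrt n$-Lipschitz in the Gaussian vector $\mathbf Xy$. Gaussian concentration and a $1/n$-net show that it is $o(n)$ uniformly in $y$.

Thus, for every $y$, all but $o(K)$ bins have at least a fraction $c$ of their projections in each of $[1,2]$ and $[-2,-1]$. If $b_\perp\ne0$, take $y=b_\perp/\|b_\perp\|$. Those points have $|T_i|\le4$. Clipping $T$ to $[-4,4]$ therefore leaves a variance of at least $c(2\|b_\perp\|-4/K)_+^2$ in these bins. Lemma 1 and (2) give $\|b_\perp\|^2\lesssim K^{-2}+\|b_\perp\|/K$, so $\|b_\perp\|\lesssim1/K$.

Over all binned points, the covariance of $T$ and $\mu$ is nonnegative. By (8), that of $F$ and $\mu$ is at least $c$. This excludes $b$ near $-\hat\beta$, and so
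$$\|b-\hat\beta\|\lesssim1/K,\qquad\|T-F\|\lesssim\sqrt n/K.\tag{9}$$

*Step 2: the link is close.* Put $D_l^2=4\mathbb E_l(T-z_l)^2+2\operatorname{Cov}_l(T,\mu)$. By (2) and (9), $K^{-1}\sum_lD_l^2\lesssim K^{-2}$.

Suppose some binned point has $T_i\le z_l-\zeta$ and $\mu_i\ge\nu_l+\zeta$, with $\zeta>0$. Then $t_l\le z_l-\zeta$ in (5). Each point of bin $l$ has either $|T-z_l|>\zeta/2$ or $(T-t_l)(\mu-\nu_l)\ge\zeta^2/2$. Hence $D_l\ge\zeta$. The same holds if $T_i\ge z_l+\zeta$ and $\mu_i\le\nu_l-\zeta$.

Let $i$ lie in a bin $j\in(K/4,3K/4]$, and put $E=|\mu_i-\nu_j|\le1$. Suppose $\mu_i>\nu_j$, the other case being symmetric. If $E\ge C(|T_i-z_j|+1/K)$, take $s=\lceil cEK\rceil$, with $c$ small and then $C$ large. For $j+s\le l\le j+2s$ we have $l\le K$, $z_l-T_i\ge cE$ and, by (8), $\mu_i-\nu_l\ge E/2$. Thus $D_l\ge cE$ for all these $l$. It follows in every case that
$$|\mu_i-\nu_j|\le C(|T_i-z_j|+1/K+D_j^*),$$
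where $D_j^*$ is the largest average of $D$ over an interval of indices containing $j$. The Hardy–Littlewood inequality gives $\sum_j(D_j^*)^2\le C\sum_jD_j^2$. With $\Delta=h-m$, equations (8) and (9) now yield
$$\sum_{i:|F_i|\le1}\Delta(T_i)^2\lesssim n/K^2.\tag{10}$$

*Step 3: the error along $u$ is smaller.* Put $\varepsilon=\rho/K+K^{-2}+n^{-1/2}$. We claim that
$$\big|n^{-1}\langle\tilde A,\mu-m(F)\rangle-\lambda_0u_\perp^\top b\big|\lesssim\varepsilon,\qquad\lambda_0:=\mathbb E[\Omega(F)m'(F)]\ge c.\tag{11}$$

Given the predictions, the $A_i$ are independent with means $\lesssim\rho$ in absolute value and bounded variances. So $\|A-\tilde A\|^2\lesssim K+n\rho^2\lesssim n\rho^2$. This difference is supported on $|F_i|\le1$. By (9) and (10), we may replace $\tilde A$ by $A$ in (11). We then split $\mu-m(F)=\{m(T)-m(F)\}+\Delta(T)$.

For fixed $b$ satisfying (9), the variables $A_i\{m(T_i)-m(F_i)\}$ have subexponential norm $\lesssim1/K$. Bernstein's inequality and a $1/n$-net put their average within $\lesssim\rho/K$ of its expectation, uniformly in $b$. By Stein's identity, that expectation is
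$$u_\perp^\top\Sigma(b-\hat\beta)\,\mathbb E[\Omega(F)m'(T)]+u_\perp^\top\Sigma\hat\beta\ \mathbb E\big[\Omega'(F)\{m(T)-m(F)\}+\Omega(F)\{m'(T)-m'(F)\}\big].$$
The function $\Omega$ is Lipschitz, and the laws of $T$ and $F$ have total variation distance $\lesssim1/K$. Hence $|\mathbb E[\Omega(F)m'(T)]-\lambda_0|\lesssim1/K$. Since $u_\perp^\top\hat\beta=0$ and $\|\Sigma-I\|\lesssim\rho$, the display is within $\lesssim\varepsilon$ of $\lambda_0u_\perp^\top b$.

For the remaining term, put $\psi=\Omega\Delta$. If $|F_i|>1$, then $\Omega(T_i)\le4(T_i-F_i)^2$. Using this fact, (9), (10) and $\|\mathbf Xu_\perp\|_\infty\lesssim1$, we obtain
$$|\langle A,\Delta(T)\rangle-\langle\mathbf Xu_\perp,\psi(T)\rangle|\lesssim n/K^2,\qquad\|\psi(T)\|\lesssim\sqrt n/K.$$
The total variation of $\psi$ is at most a constant, so $\|(I-\Pi_b)\psi(T)\|_1\lesssim\sqrt n$. Write $u_\perp=y+\vartheta b$ with $y^\top\Sigma b=0$, so that $|\vartheta|\lesssim\rho+1/K$. Lemma 2, applied to $\Sigma^{-1/2}X$, gives $\|\Pi_b\mathbf Xu_\perp\|\lesssim(\rho+1/K)\sqrt n$. Therefore $|\langle\mathbf Xu_\perp,\psi(T)\rangle|\lesssim n\varepsilon$, which proves (11).

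Apply (11) to $(b,h)$ and to the true pair, which is plausible. By (3), $|u_\perp^\top(b-\beta)|\lesssim\varepsilon$. By (9) and the unit norms, $|\hat\beta^\top(b-\beta)|\lesssim K^{-2}$. Thus $|u^\top(b-\beta)|\lesssim\varepsilon$. Our choice of $K$ makes this $o(d^{-1/2})$, which proves (P).

**From power to efficiency.** Return to the true index, and let $t$ be its value at the test context. Up to an event of arbitrarily small probability, $t$ is bounded and all contexts have norm at most $2\sqrt d$. Fix $\epsilon>0$. A constant fraction of fold 6 has $T_i\in[t+\epsilon,t+2\epsilon]$. By (P) and Markov's inequality, at least $k$ of these points are certified with probability tending to one.

Since $\max_i|f(X_i)-T_i|=o_P(1)$, soundness implies that the points selected for the upper endpoint have $T_i\in[t,t+4\epsilon]$. That endpoint therefore lies between $q(U_{(k')},t)$ and $q(U_{(k')},t+4\epsilon)$, where the uniform order statistic $U_{(k')}$ converges to $1-\alpha/2$. Use C2 and let $\epsilon\downarrow0$. The lower endpoint is symmetric. ∎

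### A.4 Proofs of Theorems 4.3 and 4.4

Now $n$ is the total calibration size. A procedure can discard observations, so we may assume $a\ge1$ and $n\ge d$. Let $\hat\beta$ be the first coordinate vector. Set
$$L=\log d,\qquad\tau=\frac L{\sqrt d},\qquad\kappa=\begin{cases}L^{-2}\sqrt{d/n}&\text{for Theorem 4.3,}\\L^{-2}&\text{for Theorem 4.4,}\end{cases}\qquad\delta=\frac{2\tau}\kappa,\qquad r=\delta d^{c_0}.$$
Thus $\delta$ is $d^{a/2-1+o(1)}$ or $d^{-1/2+o(1)}$, respectively. For small $c_0>0$, the hypothesis on $a$ gives
$$r\le\sqrt{d/n},\qquad n(\tau^4+\delta^8)\to0,\qquad r=o(d^{-p})\ \text{ or }\ r=o(d^{1/4}/\sqrt n).\tag{12}$$
The last alternative is available when $a<5/4$ or $a<3/2$, respectively.

Draw the test context $x\sim N(0,I)$ and, independently, $\theta\sim N(\hat\beta,r^2I/d)$. Put $v=x/\|x\|$ and $b=\theta+\tau v$. In the *linear experiment*, the data have $X\sim N(0,I)$ and $Y=\theta^\top X+N(0,1)$.

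In the *planted experiment*, the density of $X$ relative to $N(0,I)$ is
$$1+\kappa\,[v^\top X]_L\cos\{b^\top X/(2\delta)\},$$
where $[\cdot]_L$ clips to $[-L,L]$. This is a density because the perturbation is odd and $\kappa L\to0$. The outcome is
$$Y=g(b^\top X)+N(0,1-\delta^2/2),\qquad g(t)=t-\delta\cos\{t/(2\delta)\}.$$
Since $g'\in[1/2,3/2]$, this is a monotone index model for each $(x,\theta)$.

**Step 1: valid intervals are unbounded in the planted experiment.** We have $b^\top x=L(1+o_P(1))$, while $\max_i|b^\top X_i|=O_P(\sqrt L)$. Replace $g(t)$ by $g(t)+B(t-L/2)_+$. This changes the data only on an event of probability $o(1)$ that does not depend on $B$. When $b^\top x>L/2$, the outcome at $x$ tends to infinity with $B$. Applying (i) and letting $B\to\infty$ gives
$$\mathbb P_{\rm planted}(\sup\widehat C(x)=\infty)\ge1-\alpha-o(1).\tag{13}$$

**Step 2: a simulator for both experiments.** Introduce $H=b+N(0,I/(18n))$. Given $(x,H)$, we can write $b=b_0+\sigma\xi$, where $b_0$ is known, $\xi\sim N(0,I)$ and
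$$\sigma^2=(d/r^2+18n)^{-1}\ge r^2/(19d).$$
The simulator receives standard Gaussian vectors $X_i^0$ and phases $\Psi_i$ modulo $2\pi$. The phases are either *structured*, meaning $\Psi_i=\sigma\xi^\top X_i^0/(2\delta)$ for a hidden $\xi$, or independent and uniform. It proceeds as follows.

1. Draw $(x,H)$ from its marginal law. Set $\Phi_i=\Psi_i+b_0^\top X_i^0/(2\delta)$.
2. Draw $Y^0\sim N\big(\mathbf X^0H,\ \tfrac12I-\mathbf X^0\mathbf X^{0\top}/(18n)\big)$.
3. Independently draw signs $J_i$ with mean $\kappa[v^\top X_i^0]_L\cos\Phi_i$, and $O_i\sim N(-\delta\cos\Phi_i,(1-\delta^2)/2)$.
4. Output $x$ and the pairs $(X_i,Y_i)=(J_iX_i^0,\ J_iY_i^0+O_i)$.

The covariance in item 2 is nonnegative definite when $\|\mathbf X^0\|\le3\sqrt n$, which fails with probability $o(1)$. On this event, $Y^0\sim N(\mathbf X^0b,I/2)$ given $(x,b,\mathbf X^0)$.

With structured phases, $\cos\Phi_i=\cos\{b^\top X_i/(2\delta)\}$. The mean of $J_i$ is an odd function of $X_i^0$, so the sign flip produces the planted density. The output is therefore the planted experiment, up to $o(1)$ in total variation.

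**Step 3: uniform phases give the linear experiment.** With uniform phases, $X\sim N(0,I)$. Put $V=v^\top X$. We may assume $|V|\le L$, since $n\mathbb P(|V|>L)\to0$. Given $X$, the phase $\Phi$ has density $(1+\kappa V\cos\phi)/(2\pi)$, and
$$Y-\theta^\top X=M+N(0,s^2),\qquad M=\tau V-\delta\cos\Phi,\qquad s^2=1-\delta^2/2.$$
Since $\tau=\kappa\delta/2$, conditionally on $X$ we have
$$\mathbb EM=0,\qquad\mathbb EM^2=\delta^2/2-\tau^2V^2,\qquad|\mathbb EM^3|\le C\delta^2\tau|V|,\qquad|M|\le2\delta.$$
Standard Gaussian noise is obtained by replacing $M$ with $M'\sim N(0,\delta^2/2)$. Its density is at least $s$ times that of $N(0,s^2)$. Expanding both mixtures in Hermite polynomials therefore bounds their $\chi^2$-divergence by
$$\frac1s\sum_{j\ge1}\frac{(\mathbb EM^j-\mathbb EM'^j)^2}{s^{2j}j!}\le C(\tau^4V^4+\delta^8).$$
Sum the resulting Kullback–Leibler bounds over observations and use (12). The output is within $o(1)$ of the linear experiment in total variation.

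**Step 4: statistical indistinguishability.** Use the parameters of Theorem 4.3 and condition on $(x,H)$. It suffices to compare the laws of $(X_i^0,J_i,O_i)_{i\le n}$ under the two kinds of phases.

Let $\pi_\phi$ be the density of $(J,O)$ given $v^\top X^0$ and $\Phi=\phi$. Let $\bar\pi$ be its uniform average over $\phi$, and set
$$\Gamma(\phi,\phi')=\int(\pi_\phi-\bar\pi)(\pi_{\phi'}-\bar\pi)/\bar\pi.$$
This function has mean zero in $\phi'$. By Cauchy–Schwarz and convexity,
$$|\Gamma|\le\sup_{\phi,\phi'}\chi^2(\pi_\phi\|\pi_{\phi'})\le C(\kappa^2L^2+\delta^2)=:\omega,\qquad n\omega=o(d).$$
For independent $b,b'\sim N(b_0,\sigma^2I)$, the divergence between the two laws satisfies
$$1+\chi^2=\mathbb E_{b,b'}\Big[1+\mathbb E_{X^0}\,\Gamma\Big(\frac{b^\top X^0}{2\delta},\frac{b'^\top X^0}{2\delta}\Big)\Big]^n.$$
Given $(v^\top X^0,b^\top X^0)$, the second phase is Gaussian with standard deviation $\zeta=\operatorname{dist}(b',\operatorname{span}\{v,b\})/(2\delta)$. By its Fourier series, its density modulo $2\pi$ is within a factor $1\pm3e^{-\zeta^2/2}$ of uniform when $\zeta\ge1$.

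The squared distance stochastically dominates $\sigma^2\chi^2_{d-2}$. Except with probability $e^{-cd}$, we thus have $\zeta^2\ge cd^{2c_0}$. Hence
$$1+\chi^2\le\exp\big(3n\omega\,e^{-cd^{2c_0}/2}\big)+e^{n\omega-cd}\longrightarrow1.$$
The laws of the data and test context in the two experiments are therefore within $o(1)$ in total variation.

**Step 5: computational indistinguishability.** Use the parameters of Theorem 4.4, and take $n$ samples from C4 in dimension $k=\lceil d^{c_0}\rceil$. Draw $\varrho$ with the law of $\sigma\|\xi\|/(2\delta)$. With probability tending to one, $\varrho\ge d^{c_0}/10\ge\sqrt{8\pi k}$.

Pad each sample with $d-k$ fresh Gaussian coordinates. Add $\sqrt{\varrho^2-8\pi k}$ times the first new coordinate to its phase. Then apply one uniformly random rotation to all the feature vectors. Uniform phases remain uniform. In the other case, the hidden vector now has the law of $\sigma\xi/(2\delta)$ and is independent of the features. The phases are thus structured, apart from their noise.

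That noise changes the simulator's output by $O(nk^{-C})$ in total variation, which tends to zero for large $C$. A polynomial-time test separating the two experiments for infinitely many $d$ would therefore violate C4. Indeed, given $k$, the reduction can find a suitable $d$ among the polynomially many candidates by simulating both experiments.

**Step 6: conclusion.** By Step 4 or Step 5, inequality (13) holds in the linear experiment.

If $r=o(d^{-p})$, the drawn linear model satisfies C1–C3 with probability tending to one, with $T=\theta^\top X/\|\theta\|$. Averaging yields a deterministic regular sequence that proves part (a).

If $r=o(d^{1/4}/\sqrt n)$, condition on the design. The residual vector $Y-\mathbf X\hat\beta$ has law $N(0,I+(r^2/d)\mathbf X\mathbf X^\top)$. Its Kullback–Leibler divergence from $N(0,I)$ is at most
$$\tfrac14(r^2/d)^2\|\mathbf X\mathbf X^\top\|_F^2=O_P(r^4n^2/d)=o_P(1).$$
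Part (a) then holds with $\theta=\hat\beta$.

For part (b), property (ii) implies that $\mathbb P(\sup\widehat C(x)\ge L/2)\to0$ in the linear experiment, in either case above. By Step 4 or Step 5, the same holds in the planted experiment. There the outcome at $x$ is $L(1+o_P(1))$, so coverage averaged over $(x,\theta)$ tends to zero. Some deterministic choice of $(x,\theta)$ does at least as badly. ∎
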